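# THE COMPLEXITY OF UNIFORM EFFICIENCY AND SEMI-DIFFERENTIABILITY IN LINEAR VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear vector problems with $p$ objectives whose rational data depend affinely on $q$ parameters. We assume Slater's condition and that the reference efficient value is attained at a unique solution. Luc, Soleimani-damaneh, and Zamani proved that the marginal mapping is semi-differentiable when this value is uniformly efficient. We establish limits on improving their criterion by classifying both properties for all fixed $p\ge2$ and $q\ge1$. Both are decidable in polynomial time when $(p,q)=(2,1)$. In all other cases uniform efficiency is coNP-complete, and every condition lying between the two properties is coNP-hard. In these cases semi-differentiability is coNP-complete if $p=2$ or $q=1$, and $\Pi_2^{\rm P}$-complete if $p\ge3$ and $q\ge2$. In the latter range, no condition of the same complexity as uniform efficiency characterizes semi-differentiability, unless the polynomial hierarchy collapses.

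**Key words.** marginal mapping, semi-derivative, uniform efficiency, parametric linear programming, polynomial hierarchy

**AMS subject classifications.** 90C29, 90C31, 90C60

## 1. Introduction

A basic task of sensitivity analysis in vector optimization is to differentiate the marginal mapping $V$, which assigns to a parameter $u$ the efficient points of the feasible value set $Y(u)$. Tanino [14] computed its contingent derivative at normally efficient points of convex problems. Luc, Soleimani-damaneh, and Zamani [9] introduced uniform efficiency, which bounds the trade-offs at all nearby efficient points of all nearby problems. Under this hypothesis and suitable regularity, they proved that $V$ is semi-differentiable and that its derivative is the efficient set of the derivative of $Y$. The hypothesis is still in use, for instance in the second-order theory of Bao and Cao [1]. For linear problems, [9, Theorem 26] guarantees it through normal efficiency, which can be checked by linear programming. Thus, for regular linear problems,
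$$\text{normal efficiency}\ \Longrightarrow\ \text{uniform efficiency}\ \Longrightarrow\ \text{semi-differentiability}.$$
One may hope to refine the linear programming test until it recognizes uniform efficiency, and to relax uniform efficiency into a similar condition that is also necessary.

We show that both hopes meet a computational obstruction. Consider problems over one polyhedron, with affine data, satisfying Slater's condition and the uniqueness assumption of [9, Theorem 26]. With three objectives and two parameters, the three properties above are respectively in P, coNP-complete, and $\Pi_2^{\rm P}$-complete. We determine the complexity of the last two for every fixed number of objectives and parameters (Theorem 13). We also show that, without uniform efficiency, membership in the semi-derivative is NP-complete even when the semi-derivative is known to exist.

The closest earlier work concerns scalar and bilevel problems. Murty [10] showed that a linear program with one parameter can have exponentially many breakpoints. Gärtner, Helbling, Ota, and Takahashi [5] showed that all vertices of the Klee–Minty cube [7] appear in one planar projection. Placing exponentially many projected vertices on a parabola is a device familiar from Pardalos and Vavasis [11]. Sugishita and Carvalho [13] encoded satisfiability in a bilevel linear program with a single upper-level variable. Our section 3 adapts these ideas. The complexity of linear programs with a parametric constraint matrix is studied in [3], and that of Lipschitz constants of parametric quadratic programs in [8]. Our upper bounds use bases as certificates, as in [3, 4].

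To our knowledge, the complexity of uniform efficiency and of semi-differentiability of $V$ has not been determined before. The main new construction is an efficient frontier with two scales. The universal variables of a quantified formula remain visible in the derivative, while the existential ones disappear in the limit.

Section 2 fixes the setting, and section 3 encodes Boolean formulas in a polytope. Sections 4 and 5 give the lower bounds. Section 6 proves that they are exact.

## 2. Preliminaries

For $u\in\mathbb R^q$ consider the problem
$$\min\ C(u)x\quad\text{s.t.}\quad x\in X(u):=\{x\in\mathbb R^n:A(u)x\le b(u)\},\tag{1}$$
where $C(u)$ has $p$ rows and vectors are ordered componentwise. The entries of $A,b,C$ are affine in $u$, with rational coefficients written in binary. The numbers $p,q$ are fixed, whereas $n$ and the number of constraints belong to the input.

Put $Y(u):=C(u)X(u)$ and $V(u):=\operatorname{Min}Y(u)$, the set of efficient points. We write $e$ for the vector of ones, $e_i$ for the unit vectors, $\|\cdot\|$ for the maximum norm, and $s_\pm:=\max\{\pm s,0\}$. The reference parameter, solution, and value are all placed at the origin.

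**Definition 1.** *Problem* (1) *is regular if*

- (H1) *$A(0)x<b(0)$ for some $x$;*
- (H2) $\{x\in X(0):C(0)x\le0\}=\{0\}$.

For one polyhedron, these are the hypotheses of [9, Theorem 26] other than normal efficiency. Normal efficiency says that every nonzero $\omega\ge0$ for which $0$ minimizes $\langle\omega,\cdot\rangle$ on $Y(0)$ is strictly positive. All three conditions can be tested in polynomial time by linear programming.

For a set-valued mapping $F$ with $0\in F(0)$, set
$$DF(d):=\limsup_{t\downarrow0,\ d'\to d}\frac{F(td')}{t},\qquad D_{low}F(d):=\liminf_{t\downarrow0,\ d'\to d}\frac{F(td')}{t},$$
with limits in the Painlevé–Kuratowski sense. We call $F$ *semi-differentiable* if these sets agree for every $d$.

For $\eta>0$ let $E_\eta y:=y+\eta\langle e,y\rangle e$. A point $y\in Y(u)$ is *$\eta$-efficient* if $E_\eta y\in\operatorname{Min}E_\eta Y(u)$. This property persists when $\eta$ decreases. *Uniform efficiency* [9, Definition 1] means that, for some $\eta>0$, the point $y$ is $\eta$-efficient for every $(u,y)\in\operatorname{gph}V$ near the origin.

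We use the following known results.

**(R1)** A point of a polyhedron is efficient if and only if it minimizes $\langle\omega,\cdot\rangle$ on the polyhedron for some $\omega>0$ [6].

**(R2)** Let $Y$ be locally bounded with closed graph, so that it has the domination property. Assume that $0\in V(0)$, that $Y$ is semi-differentiable, and that $DY(0)\cap-\mathbb R^p_+=\{0\}$. Then $\operatorname{Min}DY(d)\subseteq D_{low}V(d)$ for all $d$. Under uniform efficiency, $V$ is semi-differentiable and $DV(d)=\operatorname{Min}DY(d)$ [9, Proposition 8 and Theorem 10].

**(R3)** Consider first-order formulas over the reals with integer polynomials and a fixed total number of variables. Quantifiers can be eliminated in polynomial time. The degrees and coefficient lengths of the resulting polynomials are polynomially bounded in those of the given polynomials, *independently of their number*. A nonempty set defined by such a formula contains a point whose coordinates are roots of nonzero integer polynomials obeying bounds of the same kind [2, Chapters 13 and 14].

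**(R4)** Deciding a Boolean sentence $\forall a\,\exists c\ \varphi(a,c)$, with $\varphi$ in 3-CNF, is $\Pi_2^{\rm P}$-complete [12, 15]. The complementary class is $\Sigma_2^{\rm P}=\mathrm{NP}^{\mathrm{NP}}$.

**Lemma 2.** *Let* (1) *be regular, and let $I$ index the constraints active at $(u,x)=(0,0)$.*

(i) *$V(u)\ne\emptyset$ for small $u$. Adding the constraint $\|x\|\le1$ preserves regularity. Near the origin, it changes neither $\operatorname{gph}Y$, nor $\operatorname{gph}V$, nor the $\eta$-efficient points.*

(ii) *$DY(d)=\{C(0)v:A_I(0)v\le b_I(d)\}$, and $D_{low}V(0)=\operatorname{Min}DY(0)$. The latter cone coincides with $V(0)$ near $0$.*

(iii) *Uniform efficiency implies that $V$ is semi-differentiable, with $DV(d)=\operatorname{Min}DY(d)$.*

*Proof.* Suppose that $u_\nu\to0$, $x_\nu\in X(u_\nu)$, and $C(u_\nu)x_\nu\le y_\nu\to0$. Then $x_\nu\to0$. Otherwise a nonzero cluster point of $x_\nu$, or of $x_\nu/\|x_\nu\|$ along an unbounded subsequence, would contradict (H2).

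By (H1), $X(u)$ contains points tending to $0$ with $u$. The feasible points dominating these form compact sets, so $V(u)\neq\emptyset$. The rest of (i) follows because efficiency and $\eta$-efficiency of a solution of a convex problem are local properties.

We may therefore add the constraint $\|x\|\le1$. By [9, (R4) and Lemma 16], $Y$ is semi-differentiable with the stated derivative: (H1) is the constraint qualification required there, and (H2) gives the kernel condition. Condition (H2) also gives $DY(0)\cap-\mathbb R^p_+=\{0\}$. Now (R2) yields (iii) and $\operatorname{Min}DY(0)\subseteq D_{low}V(0)$.

Finally, the polyhedron $Y(0)$ coincides near $0$ with the cone $DY(0)$, and so their efficient sets coincide near $0$. Taking $d'=0$ in the definition of $D_{low}V(0)$ gives the reverse inclusion. ∎

## 3. Boolean formulas on a deformed cube

Fix $\gamma:=1/16$. With the convention $z_{N+1}=0$, let
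$$Z_N:=\{z\in\mathbb R^N:\gamma z_{i+1}\le z_i\le1-\gamma z_{i+1},\ i=1,\dots,N\},$$
$$L(z):=\sum_{i=1}^N\gamma^{2(i-1)}(z_i-\gamma z_{i+1}).$$
This is the Klee–Minty cube, a subset of $[0,1]^N$. Its vertices $z^a$ are indexed by words $a\in\{0,1\}^N$: the lower bound on $z_i$ is active if $a_i=0$, and the upper bound if $a_i=1$. In particular, $|z_i^a-a_i|\le\gamma$. Put $\theta_a:=z^a_1$, and order the words of length $N$ by these numbers.

**Lemma 3.** *The following statements hold.*

(i) *$L(z^a)=\theta_a^2$, and $|\theta_a-\theta_{a'}|\ge14\gamma^N$ for distinct words of length $N$.*

(ii) *Consecutive words differ in exactly one bit. The first word is $00\cdots0$ and the last is $10\cdots0$, with values $0$ and $1$.*

(iii) *If $a$ has length $l$ and $c$ has length at least two, then $|\theta_{ac}-\theta_a|\le\gamma^l$. If moreover $c$ ends in $1$, then $ac$ has two neighbors in the order, and both begin with $a$.*

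*Proof.* At a vertex, $(z_i-\gamma z_{i+1})(1-\gamma z_{i+1}-z_i)=0$. Equivalently, $z_i-\gamma z_{i+1}=z_i^2-\gamma^2z_{i+1}^2$, so $L$ telescopes to $z_1^2$. If $a,a'$ first differ at position $j$, then $|\theta_a-\theta_{a'}|\ge\gamma^{j-1}(1-2\gamma)=14\gamma^j$. This proves (i).

Statement (ii) follows by induction from $\theta_{0c}=\gamma\theta_c$ and $\theta_{1c}=1-\gamma\theta_c$. The same relations give $\theta_{ac}=\theta_a\pm\gamma^l\theta_c$, with a sign depending only on $a$. By (i), the words with prefix $a$ form a block in the order. Its ends correspond to $c=00\cdots0$ and $c=10\cdots0$, which proves (iii). ∎

Set
$$\delta:=\gamma^N,\qquad\varepsilon:=\delta^3/50.$$
Let $\zeta:[0,1]\to Z_N$ be the piecewise affine path with $\zeta(\theta_a)=z^a$. Its first coordinate is $\zeta_1(\theta)=\theta$, and it is $(1/\delta)$-Lipschitz. The function $G:=L\circ\zeta$ interpolates $\theta^2$ linearly between the points $\theta_a$.

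**Lemma 4.** *Let $f:Z_N\to\mathbb R$ have a Lipschitz constant smaller than $\delta^3$.*

(i) *$L(z)+f(z)>G(z_1)+f(\zeta(z_1))$ unless $z=\zeta(z_1)$.*

(ii) *Let $\lambda\in\mathbb R$, and let $z$ minimize $L(z)-2\lambda z_1+f(z)$ on $Z_N$. Then $z=\zeta(z_1)$. For every word $a$, $\lambda\le\theta_a$ implies $z_1\le\theta_a$, and $\lambda\ge\theta_a$ implies $z_1\ge\theta_a$.*

*Proof.* Let $z_1$ lie between consecutive vertex values $\theta<\theta'$. Then
$$L(z)-G(z_1)=L(z)-(\theta+\theta')z_1+\theta\theta'.$$
The right side is an affine function of $z$ with value $(\theta_a-\theta)(\theta_a-\theta')$ at $z^a$. It vanishes at the two vertices in question and is at least $2\delta^2$ at all others.

Write $z$ as a convex combination of vertices, and let $s$ be the total weight of the other vertices. Then $L(z)-G(z_1)\ge2\delta^2s$. Also, $z$ is within distance $s$ of a point of the path, so $\|z-\zeta(z_1)\|\le s+s/\delta\le2s/\delta$. Hence
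$$L(z)-G(z_1)\ge\delta^3\|z-\zeta(z_1)\|.$$
This proves (i) and the first assertion of (ii).

On $[\theta,\theta']$, the slope of $G$ is $\theta+\theta'$. If $\lambda\le\theta_a$, this exceeds $2\lambda$ by at least $\delta$ everywhere to the right of $\theta_a$. Since $f\circ\zeta$ is $\delta^2$-Lipschitz, no minimizer lies there. The other case is symmetric. ∎

Let $\varphi$ be a conjunction of clauses in $N$ variables, each consisting of one to three literals in distinct variables. For a clause $\kappa$, let $S_\kappa(z)$ be the sum of $z_i$ over its positive literals and of $1-z_i$ over its negative literals. Define
$$\psi_\varphi(z):=\min\Big\{1,\ \min_\kappa\big(8S_\kappa(z)-6\big)\Big\}.$$
This minimum of affine functions is $24$-Lipschitz and maps $Z_N$ into $[-6,1]$.

**Lemma 5.** *If $a$ satisfies $\varphi$, then $\psi_\varphi(z^a)=1$. If $a$ does not satisfy $\varphi$ and $\theta_a$ is a vertex value nearest to $\theta\in[0,1]$, then $\psi_\varphi(\zeta(\theta))<0$.*

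*Proof.* In the first case $S_\kappa(z^a)\ge15/16$ for every clause. In the second, $\zeta(\theta)$ is a convex combination of $z^a$ and a neighboring vertex, with weight at least $1/2$ on $z^a$. The two words differ in one bit. A clause violated by $a$ therefore has $S_\kappa(\zeta(\theta))\le2\gamma+(1+\gamma)/2<3/4$. ∎

## 4. A lower bound for uniform efficiency

The next reduction treats uniform efficiency and semi-differentiability together.

**Theorem 6.** *Let $p\ge2$, $q\ge1$, and $(p,q)\ne(2,1)$. From a 3-CNF formula $\varphi$ one can construct in polynomial time a regular problem* (1) *such that*

(i) *if $\varphi$ is unsatisfiable, uniform efficiency holds;*

(ii) *if $\varphi$ is satisfiable, $V$ is not semi-differentiable.*

*Proof.* We treat $(p,q)=(3,1)$ and $(2,2)$. The argument is unaffected by adding zero objectives and unused parameters.

Let $\hat\psi(z,\tau):=\tau\psi_\varphi(z/\tau)$, with $\hat\psi(0,0)=0$. It is a minimum of linear forms. The variables are $(z,\tau,h,k,r)$, subject to
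$$\tau\ge0,\qquad z\in\tau Z_N,\qquad h\le\hat\psi(z,\tau),\tag{2}$$
$$k\ge0,\qquad h\le u_1k.\tag{3}$$
For $(p,q)=(3,1)$, add the constraint $r\ge|\tau-u_1|$ and minimize
$$\big(z_1+5r,\ \ L(z)-4z_1-\varepsilon h+5r,\ \ k\big).$$
For $(p,q)=(2,2)$, add the constraint $r\ge|\tau-u_1|+|z_1-u_2|$ and minimize
$$\big(L(z)-\varepsilon h+5r,\ \ k\big).$$

Both problems have the form (1). At $u=0$, the point $z=e/2$, $\tau=k=1$, $h=-7$, $r=3$ is strictly feasible. Moreover, feasibility at $u=0$ gives $r\ge\tau$ and $h\le0$. All objectives are then nonnegative, and they vanish together only at the origin. So the problems are regular and $V(0)=\{0\}$.

To prove (i), let $Y'$ be the feasible value mapping obtained by deleting $k$, the last objective, and (3). Take a feasible point of this relaxed problem with $\tau>0$. Replace $z$ by $\tau\zeta(z_1/\tau)$, and replace $h$ by the value of $\hat\psi$ at the new point. By Lemma 4(i), no objective increases. By Lemma 5, the new $h$ is negative, so (3) holds with $k=0$. If $\tau=0$, then $h\le0$ already. Consequently,
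$$Y(u)+\mathbb R^p_+=\big(Y'(u)+\mathbb R^{p-1}_+\big)\times\mathbb R_+.$$

The graph of $Y'$ is a polyhedron, so this set has the form $\{y:My\ge m(u)\}$ with $M$ independent of $u$. Whether a point minimizes a given linear form on it depends only on the rows active at that point. By (R1), there is a finite set of vectors $\omega>0$ such that every efficient point, for every $u$, minimizes one of them. Choose $\eta>0$ with $E_\eta^{-1}\omega>0$ for all these vectors. Every efficient point is then $\eta$-efficient.

To prove (ii), let $a$ satisfy $\varphi$ and put $\theta:=\theta_a$. Take $u_1>0$ and, in the second problem, $u_2=\theta u_1$. The points
$$z=u_1z^a,\quad\tau=u_1,\quad r=0,\quad h=u_1k,\quad0\le k\le1\tag{4}$$
are feasible. By Lemma 3(i), $L(z)\ge2\theta z_1-\theta^2\tau$ whenever $z\in\tau Z_N$.

In the first problem, the weights $(4-2\theta,1,\varepsilon u_1)$ give
$$L(z)-2\theta z_1+5(5-2\theta)r+\varepsilon(u_1k-h)\ \ge\ -\theta^2u_1$$
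on the feasible set. In the second, the weights $(1,\varepsilon u_1)$ give
$$L(z)+5r+\varepsilon(u_1k-h)\ \ge\ \theta^2u_1.$$
In both cases the points (4) attain equality, so they are efficient. Their last objective is $k$, and their other objectives are $O(u_1)$.

Taking $k=t=\sqrt{u_1}\downarrow0$ shows that $e_p\in DV(0)$. But $D_{low}V(0)=\{0\}$ by Lemma 2(ii). ∎

## 5. A lower bound for semi-differentiability

Consider a sentence
$$\forall a\in\{0,1\}^l\ \ \exists c\in\{0,1\}^{N-l}\quad\varphi(a,c),\tag{5}$$
with $\varphi$ in 3-CNF and $l\ge1$. After adding existential variables, we may assume that $N-l\ge2$ and that $\varphi$ contains the clause "the last bit is $1$." Let $\varphi'$ consist of this clause alone, and write $\psi:=\psi_\varphi$, $\psi':=\psi_{\varphi'}$. The constants $\delta,\varepsilon$ refer to dimension $N$.

Let $Q$ be the polytope of points $x=(v,z,k,h,h')$ with
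$$v\in Z_l,\qquad z\in Z_N,\qquad0\le k\le1,$$
$$-7\le h\le\min\{k,\psi(z)\},\qquad-7\le h'\le\min\{k,\psi'(z)\}.$$
Its defining inequalities can be satisfied strictly. For $u\in\mathbb R^2$ define
$$F(u)x:=\begin{pmatrix}v_1+u_1z_1\\ L(v)-4v_1+u_1\big(L(z)-4z_1-\varepsilon h\big)-\varepsilon u_2h'\\ k\end{pmatrix}.$$
Let $S(u)$ be the set of efficient solutions for $F(u)$ on $Q$, and put $W(u):=F(u)S(u)$.

With $G_l$ denoting the function $G$ in dimension $l$, introduce an arc and a family of vertical segments:
$$\Gamma:=\{(\theta,G_l(\theta)-4\theta,0):0\le\theta\le1\},\qquad H_a:=\{(\theta_a,\theta_a^2-4\theta_a)\}\times[0,1].$$
Finally, set
$$W_+:=\Gamma\cup\bigcup_{a\in\{0,1\}^l}H_a,\qquad W_-:=\Gamma\cup\bigcup_{a:\ \exists c\,\varphi(a,c)}H_a.$$
Then $W_-\subseteq W_+$, with equality exactly when (5) is true.

**Lemma 7.** *Let $|u_2|<u_1$. Then $F(0)S(u)=W_+$ if $u_2>0$, and $F(0)S(u)=W_-$ if $u_2\le0$. In particular, $W(u)$ is within Hausdorff distance $O(u_1)$ of the corresponding set.*

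*Proof.* Put $\sigma:=u_2/u_1$. Up to scaling, the positive weights are $(4-2\lambda,1,u_1\mu)$ with $\lambda<2$ and $\mu>0$. The weighted objective is
$$\big[L(v)-2\lambda v_1\big]+u_1\big[L(z)-2\lambda z_1-\varepsilon h-\varepsilon\sigma h'+\mu k\big].$$
By (R1), $S(u)$ is the union of its sets of minimizers. The two brackets are minimized independently.

The first bracket equals $(\theta_a-\lambda)^2-\lambda^2$ at the vertex $z^a$ of $Z_l$. Its minimizers lie on the path in $Z_l$, and they cover that path as $\lambda$ runs through $(0,1)$. By Lemma 3(i),
$$|\lambda-\theta_a|\le\gamma^l\quad\Longrightarrow\quad v=z^a\text{ is the only minimizer.}\tag{6}$$

Minimizing the second bracket in $h,h'$ leaves, up to a constant,
$$L(z)-2\lambda z_1-\varepsilon\min\{k,\psi(z)\}-\varepsilon\sigma_+\min\{k,\psi'(z)\}+\mu k.\tag{7}$$
For fixed $k$, Lemma 4 applies to (7), since $48\varepsilon<\delta^3$. Call a word $ac$ *active* if it satisfies $\varphi$, or if $\sigma>0$ and it satisfies $\varphi'$. Every active word ends in $1$.

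*Claim 1.* $\Gamma\subseteq F(0)S(u)$.

For $\mu>2\varepsilon$, expression (7) is strictly increasing in $k$, so its minimizers have $k=0$. Varying $\lambda$ gives all of $\Gamma$.

*Claim 2.* If $x\in S(u)$, then $F(0)x\in\Gamma$, or $F(0)x\in H_a$ for some active word $ac$.

The first alternative holds if $k=0$. Let $k>0$. Then either $\psi(z)>0$, or $\sigma>0$ and $\psi'(z)>0$, since otherwise replacing $k$ by $0$ decreases (7). By Lemma 4, $z=\zeta(z_1)$. By Lemma 5, a word $ac$ whose value is nearest to $z_1$ is active.

By Lemma 3(iii), this word has two neighbors, whose values $\theta^-<\theta^+$ lie within $\gamma^l$ of $\theta_a$. Since $\theta^-<z_1<\theta^+$, Lemma 4(ii) gives $\theta^-<\lambda<\theta^+$. Now (6) yields $v=z^a$, and the claim follows.

*Claim 3.* If $ac$ is active, then $H_a\subseteq F(0)S(u)$.

Take $\lambda=\theta_{ac}$. Then $v=z^a$ by (6). By Lemma 4(ii), $z=z^{ac}$ minimizes (7) for every $k$. At this vertex $\psi'=1$. Moreover, $\psi=1$ if $ac$ satisfies $\varphi$, and $\psi<0$ otherwise.

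Thus (7) becomes a constant plus $(\mu-\mu_0)k$, where $\mu_0=\varepsilon(1+\sigma_+)$ in the first case and $\mu_0=\varepsilon\sigma_+$ in the second. Since $ac$ is active, $\mu_0>0$. For $\mu=\mu_0$, every $k\in[0,1]$ is optimal.

The three claims prove the first assertion. The second follows because $Q$ is bounded and $F(u)-F(0)=O(u_1)$. ∎

It remains to turn this limiting behavior into the derivative of a regular problem.

**Theorem 8.** *Let $p\ge3$ and $q\ge2$. Deciding whether the marginal mapping of a regular problem* (1) *is semi-differentiable is $\Pi_2^{\rm P}$-hard, even when $A$ does not depend on $u$.*

*Proof.* It suffices to treat $(p,q)=(3,2)$. Put $\rho(u):=u_1-|u_2|$ and consider
$$\min\ F(u)x+10re\quad\text{s.t.}\quad\tau\ge0,\quad x\in\tau Q,\quad r\ge-\tau,\quad r\ge\tau-2(u_1\pm u_2).\tag{8}$$
This problem has the form (1), has a constant constraint matrix, and is computable from (5) in polynomial time. Note that $\|F(u)x\|\le9$ for $x\in Q$ and $\|u\|\le1$.

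Condition (H1) holds with $\tau=1$, $r=2$, and $x$ strictly feasible for $Q$. At $u=0$ we have $r\ge\tau\ge0$, and every objective is at least $10r-9\tau\ge r$. This gives (H2).

Let $\|u\|\le1$ and write $\rho=\rho(u)$. For given $\tau\ge0$, the least feasible $r$ is
$$|\tau-\rho|-\rho=|\tau-\rho_+|+\rho_--\rho.$$
For $x^\circ\in Q$ we have
$$\tau F(u)x^\circ+10|\tau-\rho_+|e\ \ge\ \rho_+F(u)x^\circ+|\tau-\rho_+|e.$$
So every feasible value is dominated by one with $\tau=\rho_+$, and
$$V(u)=\rho(u)_+W(u)+m(u),\qquad m(u):=10\big(\rho(u)_--\rho(u)\big)e.$$
The functions $\rho$ and $m$ are continuous and positively homogeneous. Therefore
$$V(td')/t=\rho(d')_+W(td')+m(d').\tag{9}$$

Let $t\downarrow0$ and $d'\to d$. We distinguish three cases, using Lemma 7 in the last two.

- If $\rho(d)\le0$, the sets (9) converge to $\{m(d)\}$, because $W$ is bounded.
- If $\rho(d)>0$ and $d_2\ne0$, they converge to $\rho(d)W_\pm+m(d)$, according to the sign of $d_2$.
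- If $d=(d_1,0)$ with $d_1>0$, both signs of $d'_2$ occur. Then $DV(d)=d_1W_++m(d)$ and $D_{low}V(d)=d_1W_-+m(d)$.

Hence $V$ is semi-differentiable if and only if $W_-=W_+$, that is, if and only if (5) is true. Apply (R4). ∎

Under uniform efficiency, Lemma 2 reduces membership in $DV(d)$ to linear programming. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule covers all semi-differentiable cases.

**Corollary 9.** *For regular problems with $(p,q)=(3,1)$, deciding whether a given rational vector belongs to $DV(1)$ is NP-complete, even if $V$ is known to be semi-differentiable.*

*Proof.* Fix $u_2=0$ in (8). By (9) and Lemma 7, the resulting marginal mapping is semi-differentiable for every $\varphi$, and $DV(1)=W_--10e$. This set contains $(\theta_a,\theta_a^2-4\theta_a,1)-10e$ exactly when $\varphi(a,\cdot)$ is satisfiable. Membership in NP follows from Lemma 10 and (11) below. ∎

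## 6. Matching upper bounds

The graph of $V$ may have exponentially many pieces, but it lies in a space of fixed dimension.

Let $j$ be fixed. We call a set $T\subseteq\mathbb R^j$ depending on the input *succinct* if it is a union of sets $T_B$ with the following properties. The index $B$ runs over binary words of polynomial length. A quantifier-free formula for $T_B$, with densely written integer polynomials, is computable in polynomial time from $B$ and the input.

We encode a real algebraic number by a polynomial and an isolating interval.

**Lemma 10.** *The following statements hold.*

(i) *Succinctness is preserved by unions and intersections of two sets, projections, closures, and preimages under fixed integer polynomial maps. Nonemptiness of a succinct set is in NP, and so is membership of a given algebraic point.*

(ii) *Consider a linear system in any number of unknowns, computable in polynomial time, whose coefficients are rational polynomials of bounded degree in $v\in\mathbb R^j$. The set of $v$ for which it is solvable is succinct.*

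(iii) *Let $T$ be defined from succinct sets by a fixed first-order formula. If $T\ne\emptyset$, it contains an algebraic point of polynomial encoding length. If $T\subseteq\mathbb R$, its nonzero boundary points have absolute values in $(2^{-\pi},2^\pi)$, where $\pi$ is a fixed polynomial in the input length.*

*Proof.* For an intersection, use pairs of words. The other operations in (i) commute with finite unions and can be carried out on each piece by (R3). To certify nonemptiness or membership, guess $B$ and apply (R3).

For (ii), put the system in standard form. If it is solvable, it has a basic solution. Let $B$ list the rows and columns of the corresponding nonsingular submatrix, possibly empty. By Cramer's rule, $B$ yields a solution exactly when polynomially many sign conditions on determinants hold. These determinants are polynomials in $j$ variables and can be computed in polynomial time by interpolation.

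For (iii), replace each succinct set by the disjunction of the formulas for its pieces. The result may be exponentially long. However, it has a fixed number of variables, and each polynomial in it has polynomial degree and coefficient length. Apply (R3) and the usual bounds on the size and separation of roots. ∎

By (R1) and linear programming duality, $y\in V(u)$ if and only if the following system in $(x,\omega,\chi)$ is solvable:
$$\begin{gathered}A(u)x\le b(u),\qquad C(u)x=y,\qquad\omega\ge e,\qquad\chi\ge0,\\ C(u)^T\omega+A(u)^T\chi=0,\qquad\langle\omega,y\rangle+\langle\chi,b(u)\rangle=0.\end{gathered}\tag{10}$$
Thus $\operatorname{gph}V$ is succinct, as is $\operatorname{gph}Y$. So too is
$$\operatorname{gph}DV=\big\{(d,w):(0,d,w)\in\operatorname{cl}\{(t,d',w'):t>0,\ tw'\in V(td')\}\big\}.\tag{11}$$

**Proposition 11.** *For regular problems with fixed $p,q$, uniform efficiency is in coNP and semi-differentiability is in $\Pi_2^{\rm P}$. If $q=1$, semi-differentiability is in coNP.*

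*Proof.* Consider the triples $(u,y,\eta)$ such that $\eta>0$, $y\in V(u)$, and $y$ is not $\eta$-efficient. The last condition says that, for some $r>0$, the system
$$x\in X(u),\qquad E_\eta(C(u)x-y)\le0,\qquad\langle e,C(u)x-y\rangle\le-r$$
is solvable. So these triples form a succinct set. Uniform efficiency fails exactly when the origin lies in its closure, which is an NP condition.

Next, semi-differentiability fails exactly when there are $(d,w)\in\operatorname{gph}DV$ and $r>0$ such that, for every $\eta>0$,
$$\exists(t,d'):\quad0<t<\eta,\quad\|d'-d\|<\eta,\quad\operatorname{dist}\big(w,V(td')/t\big)\ge r.\tag{12}$$
By Lemma 10(iii), we may guess an algebraic triple $(d,w,r)$ of polynomial length and append it to the input.

The set of $\eta>0$ satisfying (12) is closed upward. By Lemma 10(iii), it contains every positive number if and only if it contains $\eta_0=2^{-\pi}$, where $\pi$ refers to the enlarged input. By the same lemma, we may then guess an algebraic witness $(t,d')$ for $\eta_0$.

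The relation $w\in DV(d)$ is an NP condition by (11). The negation of the last inequality in (12) is membership in a succinct set, so it is also an NP condition. Failure of semi-differentiability is therefore in $\mathrm{NP}^{\mathrm{NP}}$.

Finally, let $q=1$. For each $w$, the semialgebraic function $t\mapsto\operatorname{dist}(w,V(\pm t)/t)$ has a limit in $[0,\infty]$ as $t\downarrow0$. After rescaling $t$, this gives $DV(d)=D_{low}V(d)$ for all $d\ne0$.

Since $DV(0)\subseteq DY(0)$, Lemma 2(ii) shows that semi-differentiability fails exactly when some $w\in DV(0)$ is not efficient in $DY(0)$. This means that, for some $r>0$, the system
$$A_I(0)v\le0,\qquad C(0)v\le w,\qquad\langle e,C(0)v-w\rangle\le-r$$
is solvable. Such vectors $w$ form a succinct set, so failure is in NP. ∎

**Proposition 12.** *For regular problems with $p=2$ and fixed $q$, semi-differentiability is in coNP. If also $q=1$, semi-differentiability and uniform efficiency are decidable in polynomial time.*

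*Proof.* By Lemma 2(i), we may include the constraint $\|x\|\le1$. For small $u$, the set $V(u)$ is then a polygonal arc, possibly a point. The coordinate $\xi=y_1-y_2$ maps it bijectively onto an interval $J(u)=[\alpha(u),\beta(u)]$.

The ends of $J(u)$ correspond to the efficient points minimizing $y_1$ and $y_2$, so they are computable by linear programming for rational $u$. The graphs of $J,\alpha,\beta$ are succinct. For the ends, combine (10) with a second copy in which $\omega\ge e$ is replaced by $\omega=e_1$ or $\omega=e_2$.

*Claim 1.* $V$ is semi-differentiable if and only if $J$ is.

The point of $V(u)$ with coordinate $\xi$ is $(g(u,\xi)+\xi,\ g(u,\xi))$, where
$$g(u,\xi):=\min\{s:x\in X(u),\ C(u)x\le(s+\xi,s)\}.$$
This is a regular problem with one objective and parameters $(u,\xi)$, so uniform efficiency is automatic. Its linearization in Lemma 2(ii) is feasible by (H1) and bounded below by (H2).

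By Lemma 2(iii), $g(td',t\xi')/t$ tends to a finite limit $g'(d,\xi)$ as $t\downarrow0$ and $(d',\xi')\to(d,\xi)$. Thus $DV(d)$ and $D_{low}V(d)$ are the images of $DJ(d)$ and $D_{low}J(d)$ under the injection $\xi\mapsto(g'(d,\xi)+\xi,\ g'(d,\xi))$. The claim follows.

Since $J$ has intervals as values, $\xi\notin D_{low}J(d)$ exactly when
$$(0,d,s)\in\operatorname{cl}\{(t,d',s'):t>0,\ \alpha(td')\ge ts'\}\quad\text{for some }s>\xi,$$
or the symmetric condition holds for $\beta$. These conditions define succinct sets, and $\operatorname{gph}DJ$ is succinct as in (11). Failure of semi-differentiability is therefore in NP.

From now on let $q=1$.

*Claim 2.* $V$ is semi-differentiable if and only if, for some $M>0$ and all small $u$,
$$\alpha(u)\ge-M|u|\ \text{ if }\alpha(0)=0,\qquad\beta(u)\le M|u|\ \text{ if }\beta(0)=0.\tag{13}$$

As in Proposition 11, only $d=0$ matters. By Lemma 2(ii), $D_{low}J(0)$ is the cone generated by $J(0)$. Condition (13) confines $DJ(0)$ to this cone, so it is sufficient.

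Conversely, suppose that $\alpha(0)=0$ and $\alpha(u_\nu)/|u_\nu|\to-\infty$ with $u_\nu\to0$. Put $t_\nu:=|u_\nu\alpha(u_\nu)|^{1/2}$. Then $t_\nu\to0$, $u_\nu/t_\nu\to0$, and $\alpha(u_\nu)/t_\nu\to-\infty$. The intervals $J(u_\nu)/t_\nu$ also contain points tending to $0$, because $0\in D_{low}J(0)$. Hence $-1\in DJ(0)\setminus D_{low}J(0)$. The case of $\beta$ is symmetric, which proves the claim.

The admissible constants $M$ form a set that is closed upward. By Lemma 10(iii), it is nonempty exactly when it contains $M_0=2^\pi$. By the same lemma, for $M=M_0$ the truth of (13) is constant on each of $[-u_0,0)$ and $(0,u_0]$, where $u_0=2^{-\pi'}$ and $\pi'$ is polynomial. Here we count (13) as false if $X(u)=\emptyset$. It therefore suffices to compute $J$ at $0$ and $\pm u_0$.

For uniform efficiency, let $J_\eta(u)$ be the interval defined like $J(u)$ for the objectives $E_\eta C(u)$. Since $E_\eta$ preserves $y_1-y_2$, this interval consists of the coordinates of the $\eta$-efficient points. The function $g$ is continuous at the origin. Thus uniform efficiency means that, for some $\eta>0$ and all small $u$,
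$$J(u)\cap[-\eta,\eta]\subseteq J_\eta(u).$$
This condition persists as $\eta$ decreases. As above, Lemma 10(iii) reduces it to one rational $\eta_0$ and three parameters $0,\pm u_0$, all of polynomial length. Linear programming completes the test. ∎

We can now state the classification. The case $p=1$ is omitted because both properties then always hold for regular problems.

**Theorem 13.** *For regular problems* (1) *with fixed $p$ and $q$, the complexity of the two properties is as follows.*

| Objectives and parameters | Uniform efficiency | Semi-differentiability of $V$ |
|---|---|---|
| $p=2,\ q=1$ | in P | in P |
| $p=2,\ q\ge2$ | coNP-complete | coNP-complete |
| $p\ge3,\ q=1$ | coNP-complete | coNP-complete |
| $p\ge3,\ q\ge2$ | coNP-complete | $\Pi_2^{\rm P}$-complete |

*Proof.* The lower bounds follow from Theorems 6 and 8 together with Lemma 2(iii). The upper bounds are Propositions 11 and 12. ∎

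**Corollary 14.** *Fix $p\ge2$ and $q\ge1$, and consider a condition on regular problems* (1) *that implies semi-differentiability of $V$.*

(i) *If $(p,q)\ne(2,1)$ and the condition holds whenever uniform efficiency does, then deciding it is coNP-hard.*

(ii) *If $p\ge3$, $q\ge2$, and the condition belongs to $\Sigma_2^{\rm P}$, then it is not necessary for semi-differentiability, unless $\Sigma_2^{\rm P}=\Pi_2^{\rm P}$. This applies to every condition decidable in polynomial time with an oracle for uniform efficiency of such problems.*

*Proof.* On the problems of Theorem 6, the condition in (i) holds exactly when $\varphi$ is unsatisfiable. Statement (ii) follows from Theorem 13. ∎

*Remark 1.* The lower bounds also apply to the unions of polyhedra considered in [9, section 6], since a single polyhedron is a special case. The upper bounds are proved only for one polyhedron and fixed $p,q$. The reductions use exponentially small coefficients of polynomial bit length, and we do not claim hardness in the strong sense.

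## References

[1] N. X. D. Bao and T. H. Cao, *Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints*, arXiv:2606.28965, 2026.

[2] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[3] L. Boveroux, M. Carvalho, A. Lodi, and Q. Louveaux, *On the complexity of linear programs with parametric constraint matrices*, arXiv:2610.20422, 2026.

[4] C. Buchheim, *Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations*, Oper. Res. Lett., 51 (2023), pp. 618–622.

[5] B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi, *Large shadows from sparse inequalities*, arXiv:1308.2495, 2013.

[6] H. Isermann, *Proper efficiency and the linear vector maximum problem*, Oper. Res., 22 (1974), pp. 189–191.

[7] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, in Inequalities III, Academic Press, New York, 1972, pp. 159–175.

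[8] X. Li, K. Liu, and K. You, *APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs*, arXiv:2606.03862, 2026.

[9] D. T. Luc, M. Soleimani-damaneh, and M. Zamani, *Semi-differentiability of the marginal mapping in vector optimization*, SIAM J. Optim., 28 (2018), pp. 1255–1281.

[10] K. G. Murty, *Computational complexity of parametric linear programming*, Math. Program., 19 (1980), pp. 213–219.

[11] P. M. Pardalos and S. A. Vavasis, *Quadratic programming with one negative eigenvalue is NP-hard*, J. Global Optim., 1 (1991), pp. 15–22.

[12] L. J. Stockmeyer, *The polynomial-time hierarchy*, Theoret. Comput. Sci., 3 (1976), pp. 1–22.

[13] N. Sugishita and M. Carvalho, *Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable*, arXiv:2510.21126, 2025.

[14] T. Tanino, *Stability and sensitivity analysis in convex vector optimization*, SIAM J. Control Optim., 26 (1988), pp. 521–536.

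[15] C. Wrathall, *Complete sets and the polynomial-time hierarchy*, Theoret. Comput. Sci., 3 (1976), pp. 23–33.
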